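# Random Errors Can Replace the Correction Step in Columnwise Descent under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The columnwise block coordinate descent method of Gao, Liu, Chen, and Yuan minimizes a function of an $n\times p$ matrix with orthonormal columns. After each sweep it needs a correction step that makes the multiplier symmetric. We ask whether errors in the column subproblems can do the work of this step. We omit the correction, start from a uniformly random point, and update each column in sweep $k$ by a Gibbs or Metropolis step at temperature $T_k\downarrow0$. For every $C^2$ objective and $2\le p<n$, the condition $\sum_kT_k=\infty$ guarantees a stationary accumulation point almost surely. If the objective has a unique, nondegenerate global minimizer, the condition is also necessary. Thus the method succeeds exactly when its errors are *not* summable. A constant temperature yields an $\epsilon$-stationary point in expectation within $O(n^2p^3\epsilon^{-4})$ sweeps. If $T_k$ is proportional to $(k+1)^{-a}$ with $0<a\le1/2$, some accumulation point is almost surely second-order stationary. If in addition all stationary points are nondegenerate, the Metropolis iterates converge almost surely to a local minimizer.

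**Key words.** orthogonality constraint, Stiefel manifold, block coordinate descent, coupled constraints, Gibbs sampler, cooling schedule

**AMS subject classifications.** 60J22, 65K05, 90C26, 90C30

## 1. Introduction

We study columnwise methods for the problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal S:=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}.\tag{1.1}$$

**Assumption 1.1 (blanket assumption).**

(i) $2\le p<n$.

(ii) $f$ is twice continuously differentiable near the convex hull of $\mathcal S$. The number $L>0$ bounds $\|\nabla f\|_2$ and the operator norm of $\nabla^2f$ on this hull.

Gao, Liu, Chen, and Yuan [6, Lemma 2.2] showed that a feasible point is stationary if and only if both

$$c(X):=(I_n-XX^\top)\nabla f(X)\quad\text{and}\quad s(X):=X^\top\nabla f(X)-\nabla f(X)^\top X$$

vanish. As in [6], we call $X$ *substationary* if $c(X)=0$. We measure stationarity by

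$$r(X):=\big(\|c(X)\|_{\rm F}^2+\|s(X)\|_{\rm F}^2\big)^{1/2}.$$

Their columnwise block coordinate descent (CBCD) method visits the columns in turn and solves, exactly or approximately,

$$\min\ f_{i,X}(x)\quad\text{s.t.}\quad\|x\|_2=1,\quad X_{\bar i}^\top x=0.\tag{1.2}$$

Here $X_{\bar i}$ is $X$ without its $i$th column, and $f_{i,X}$ is $f$ as a function of that column. The gradient of (1.2) on its feasible sphere, at $X_i$, is the $i$th column $c_i(X)$ of $c(X)$. The subproblems therefore do not see $s(X)$. For this reason, each sweep in [6] is followed by a correction $X\leftarrow XQ$, where $Q$ comes from a singular value decomposition.

*Example 1.1.* Let $f(X)=-\mathrm{tr}(X^{*\top}X)$ with $X^*\in\mathcal S$. If $Q$ is orthogonal with positive diagonal, every column of $X^*Q$ is the unique solution of its subproblem. Exact CBCD without correction stops at all these points, although they are stationary only when $Q$ is symmetric.

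Errors in subproblems are usually tolerated on the condition that they are summable, as in [17]. We ask the opposite question: *can the errors replace the correction step, and how large must they be?*

### 1.1. Overview of existing methods

The correction in [6] requires $f$ to be the sum of an orthogonally invariant function and a linear function. Wang, Gao, and Liu [19] removed this restriction with a proximal correction and proved an $O(\epsilon^{-2})$ iteration bound. Other coordinate methods for (1.1) rotate pairs of columns or rows [7, 9, 18, 20]. All of these methods contain steps that move several columns at once. The theory in [16] treats products of manifolds, where the blocks are not coupled.

Resampling one column at a time is the Gibbs sampler of Hoff [10], who observed that it is irreducible for $p<n$ at a fixed temperature. A recent mixing bound for a geodesic Metropolis walk on $\mathcal S$ [15] needs a curvature condition, which restricts it to high temperatures. Simulated annealing finds global minimizers under logarithmic cooling [8, 11]. The work closest to ours is that of Baudoin, Hairer, and Teichmann [3], who extended this result to diffusions that move only in a bracket-generating set of directions. Such guarantees involve times exponential in $1/T$. They do not say how much noise is needed to reach a stationary point.

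Several ingredients of our analysis have precedents.

- That planned column moves can imitate a rotation is an instance of Chow's theorem [4]. Our algorithms plan no such moves, which occur only in the proofs.
- Zeros of a gradient restricted to a distribution typically form a manifold [5], and noise can cause a slow drift along a manifold of equilibria [12, 13].
- Summing the entropy dissipation to obtain first-order guarantees is the approach of [2] to Langevin Monte Carlo. Lemma 3.1 is a form of an inequality of Miclo [14].
- Proposition 4.3 is modeled on the commutator lower bound for magnetic Schrödinger operators [1].

### 1.2. Contributions

We replace the solution of (1.2) by a Gibbs or Metropolis step at temperature $T_k$, omit the correction, and start from a uniformly random point. The temperature measures the error: near a unique, nondegenerate global minimizer, a sweep achieves sufficient function value reduction up to an expected error $O(T_k)$.

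First, for every $f$ and every nonincreasing schedule with $T_0\le L$, we prove

$$\sum_{k<N}T_k\,\mathbb E\,r(X^{k+1})^2\le CnpL\Big(pL\Delta+\sum_{k<N}T_k^2\Big),$$

where $C$ is an absolute constant and $\Delta$ is the expected initial optimality gap (Theorem 4.5). The bound involves no energy barrier or spectral gap. It shows that $T_k\downarrow0$ and $\sum_kT_k=\infty$ suffice for a stationary accumulation point.

Second, this condition is sharp for every $f$ with a unique, nondegenerate global minimizer (Corollary 5.5). The obstruction applies to all column sweeps that achieve sufficient reduction up to summable errors, and to the gradient reflection method of [6] without correction (Theorem 5.3).

Third, for $T_k=T_0(k+1)^{-a}$ with $0<a\le1/2$, the same noise also removes strict saddle points (Theorem 4.8). If all stationary points are nondegenerate, the Metropolis iterates converge almost surely to a local minimizer.

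### 1.3. Organization

Section 2 presents the framework, and section 3 gives two column rules that belong to it. Section 4 contains the convergence analysis. Section 5 treats summable errors, and section 6 concludes.

### 1.4. Notation

The uniform probability measure on $\mathcal S$ is $\nu$. Densities and integrals refer to $\nu$, and $\|\psi\|$ is the norm of $L^2(\nu)$. We write $\|\cdot\|_*$ for the nuclear norm and $f_{\min}$ for the optimal value of (1.1). The constant $C$ may change from line to line. It is absolute up to the end of section 4.2, and may depend on $n,p,f$ afterwards.

## 2. A framework without correction

### 2.1. Optimality conditions and plane rotations

Complete $X\in\mathcal S$ to an orthogonal matrix $Y=[X,X_\perp]\in O(n)$. We regard functions of $X$ as functions of $Y$. Integrals over $\mathcal S$ then become Haar integrals over $O(n)$, which are invariant under $Y\mapsto YQ$.

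For $i\le p$ and $i<j\le n$, put

$$E_{ij}:=e_je_i^\top-e_ie_j^\top,\qquad\partial_{ij}f(Y):=\tfrac{d}{dt}f(Ye^{tE_{ij}})\big|_{t=0}.$$

The letter $l$ always denotes an index greater than $p$. We have $\partial_{il}f=Y_l^\top c_i(X)$, and $\partial_{ij}f=s(X)_{ji}$ for $j\le p$. Hence

$$r^2=\sum_{i\le p<l}(\partial_{il}f)^2+2\sum_{i<j\le p}(\partial_{ij}f)^2.\tag{2.1}$$

A stationary point is *second-order stationary* if its Riemannian Hessian is positive semidefinite. Equivalently,

$$q_\Xi(Y):=\tfrac{d^2}{dt^2}f(Ye^{t\Xi})\big|_{t=0}\ge0\quad\text{for all }\Xi\in\mathrm{span}\{E_{ij}\}.$$

It is *nondegenerate* if this Hessian is nonsingular.

For a temperature $T\in(0,L]$, set

$$w:=e^{-f/T},\qquad\delta:=\sqrt{T/L},\qquad R_{il}:=e^{\delta E_{il}}.$$

The map $Y\mapsto YR_{il}$ changes only the $i$th column of $X$. For $i<j\le p$ we have $E_{il}E_{jl}-E_{jl}E_{il}=E_{ij}$. With $l=p+1$, the product $K_{ij}:=R_{il}R_{jl}R_{il}^{-1}R_{jl}^{-1}$ acts on three coordinates and satisfies

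$$\|K_{ij}-I-\delta^2E_{ij}\|_{\rm F}\le C\delta^3.\tag{2.2}$$

Dividing $f$ and $T$ by $L$ changes neither $w$ nor $\delta$. **In all proofs we therefore take $L=1$ and $T=\delta^2$.**

**Lemma 2.1.** *Let $L=1$. Each $\partial_{ij}f$ is bounded by $2$ and is $3$-Lipschitz on $O(n)$ in the Frobenius norm. Moreover,*

$$|f(YR_{il}^{\pm1})-f(Y)\mp\delta\,\partial_{il}f(Y)|\le2\delta^2,\tag{2.3}$$

$$|f(YK_{ij})-f(Y)-\delta^2\partial_{ij}f(Y)|\le C\delta^3.\tag{2.4}$$

*Proof.* The number $\partial_{ij}f(Y)$ is the inner product of $\nabla f(X)$ with the first $p$ columns of $YE_{ij}$. The first two claims follow from

$$\|YE_{ij}\|_*=2,\qquad\|YE_{ij}\|_{\rm F}=\sqrt2,\qquad\|(Y-Y')E_{ij}\|_*\le\sqrt2\,\|Y-Y'\|_{\rm F}.$$

For orthogonal $Q$, Taylor's theorem gives

$$|f(YQ)-f(Y)-t\,\partial_{ij}f(Y)|\le\|Q-I-tE_{ij}\|_*+\tfrac12\|Q-I\|_{\rm F}^2.$$

For $Q=R_{il}^{\pm1}$ and $t=\pm\delta$, both terms are at most $\delta^2$. For $Q=K_{ij}$, use (2.2). ∎

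### 2.2. Free energy reduction and the algorithm

In place of the function value, we monitor the free energy of the density $u$ of the iterate,

$$F_T(u):=\int fu+T\int u\log u.$$

For $\psi\in L^2(\nu)$, write $\varphi:=\psi/\sqrt w$ and define

$$\mathcal E_i(\psi):=\int\min\{w(Y),w(YR_{il})\}\,\big(\varphi(YR_{il})-\varphi(Y)\big)^2.\tag{2.5}$$

By invariance, this quantity does not depend on $l$ and is unchanged when $R_{il}$ is replaced by its inverse. The triangle inequality shows that $\mathcal E_i^{1/2}$ is a seminorm with $\mathcal E_i(\psi)^{1/2}\le2\|\psi\|$.

**Definition 2.2.** An *admissible rule* for column $i$ at temperature $T$ is a Markov kernel that changes only column $i$, leaves the measure $w\nu$ invariant, and has the following property. If $u$ is a probability density bounded above and below by positive constants, and $u^+$ is its image, then

$$F_T(u)-F_T(u^+)\ge\frac T6\Big(\|\sqrt{u^+}-\sqrt u\|^2+\mathcal E_i(\sqrt{u^+})\Big).\tag{2.6}$$

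---

**Algorithm 1: Columnwise descent without correction.**

1. Choose $L\ge T_0\ge T_1\ge\cdots>0$ and draw $X^0$ from $\nu$.
2. For $k=0,1,\dots$, set $W^0:=X^k$ and do the following.
   - For $i=1,\dots,p$, obtain $W^i$ from $W^{i-1}$ by an admissible rule for column $i$ at temperature $T_k$.
   - Set $X^{k+1}:=W^p$.

---

An admissible rule preserves upper and lower bounds on $u/w$. By induction, the density $u_k$ of $X^k$ is bounded above and below by positive constants, which depend on $k$.

## 3. Two column rules

### 3.1. The Gibbs and Metropolis rules

**Rule G.** Draw the new column from the feasible sphere of (1.2), with density proportional to $\exp(-f_{i,X}(x)/T)$.

For the quadratic objectives of [6], this is the step of Hoff's sampler [10]. The second rule applies to any $f$ at the cost of one function evaluation and $O(np)$ operations.

**Rule M.** Draw a uniform unit vector $y$ with $X^\top y=0$. Let $X'$ be $X$ with its $i$th column replaced by $X_i\cos\delta+y\sin\delta$. Move to $X'$ with probability $\frac12\min\{1,w(X')/w(X)\}$, and otherwise stay at $X$.

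Both kernels are reversible with respect to $w\nu$. Rule G is a conditional resampling. In rule M, the proposal is $Y\mapsto YR_{il}$ for a uniform completion $Y$ of $X$. It is symmetric because changing the sign of $Y_l$ exchanges $R_{il}$ and $R_{il}^{-1}$.

### 3.2. Sufficient free energy reduction

Let $u$ and $u^+$ be as in Definition 2.2. Write $\psi=\sqrt u=\sqrt w\,\varphi$ and $\psi^+=\sqrt{u^+}=\sqrt w\,\varphi^+$.

**Lemma 3.1.** *If the kernel $P$ is reversible with respect to $w\nu$, then*

$$F_T(u)-F_T(u^+)\ge TJ,\qquad J:=\iint\big(\varphi(X')-\varphi^+(X)\big)^2P(X,dX')\,w(X)\,d\nu(X).$$

*Proof.* Put $g=\varphi^2$. Reversibility gives $(\varphi^+)^2=Pg$. Since $F_T(u)=T\int wg\log g$,

$$F_T(u)-F_T(u^+)=T\int w\,\big[P(g\log g)-Pg\log Pg\big].$$

At $X$, the bracket equals $Pg(X)\int(t\log t-t+1)\,P(X,dX')$, where $t=g(X')/Pg(X)$. Now use $t\log t-t+1\ge(\sqrt t-1)^2$. ∎

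**Lemma 3.2.** *Rules G and M are admissible.*

*Proof.* For rule G, the function $\varphi^+$ does not depend on column $i$. Hence $\mathcal E_i(\psi^+)=0$ and $J=\|\psi^+-\psi\|^2$.

Rule M stays at $X$ with probability at least $1/2$. Therefore $2J\ge\|\psi^+-\psi\|^2+J'$, where

$$J':=\int\min\{w(Y),w(YR_{il})\}\big(\varphi(YR_{il})-\varphi^+(Y)\big)^2.$$

Inserting $\varphi(YR_{il})$ into the difference in (2.5) gives

$$\mathcal E_i(\psi^+)\le2\|\psi^+-\psi\|^2+2J'\le4J.$$

As $\|\psi^+-\psi\|^2\le2J$, Lemma 3.1 yields (2.6). ∎

## 4. Convergence analysis

### 4.1. Column moves control the asymmetry

In this subsection, $L=1$ and $\psi$ is a function on $\mathcal S$ with $\|\psi\|=1$. For orthogonal $Q$, put

$$\theta_Q(Y):=\frac{f(YQ)-f(Y)}{2T},\qquad U_Q\psi(Y):=e^{\theta_Q(Y)}\psi(YQ).$$

The first lemma compares the values of $\psi$ at the two ends of a path of column moves.

**Lemma 4.1.** *Let $Q=R_1\cdots R_N$, where each $R_t$ has the form $R_{i_tl_t}^{\pm1}$. Put $Q_t=R_1\cdots R_t$ and $Q_0=I$. Suppose that $f(YQ_t)\le f(Y)+\lambda T$ for all $0\le t\le N$ and all $Y$ in a set $B$. Then*

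$$\|1_B(U_Q\psi-\psi)\|\le e^{\lambda/2}\sum_{t=1}^N\mathcal E_{i_t}(\psi)^{1/2}.$$

*Proof.* We have

$$U_Q\psi(Y)-\psi(Y)=\sqrt{w(Y)}\sum_t\big(\varphi(YQ_t)-\varphi(YQ_{t-1})\big).$$

On $B$, $w(Y)\le e^\lambda\min\{w(YQ_{t-1}),w(YQ_t)\}$. Apply the triangle inequality and substitute $Y\mapsto YQ_{t-1}^{-1}$ in the $t$th term. ∎

The next lemma limits the mass at which a column derivative is large.

**Lemma 4.2.** *Let $b=\partial_{il}f$, and let $g$ be a $3$-Lipschitz function on $O(n)$ with $|g|\le2$. Then*

$$\|1_{\{|b|\ge8\delta\}}\,g\psi\|\le\tfrac1{10}\|g\psi\|+\tfrac12\delta+4\mathcal E_i(\psi)^{1/2}.$$

*Proof.* Let $B=\{b\ge8\delta\}$ and $Q=R_{il}^{-1}$. By (2.3), $\theta_Q\le-3$ on $B$. Thus, on $B$,

$$|\psi(Y)|\le e^{-3}|\psi(YQ)|+|U_Q\psi(Y)-\psi(Y)|.$$

Multiply by $|g|$ and take norms. Invariance and $\|Q-I\|_{\rm F}\le\sqrt2\delta$ give $\|g\,\psi(\cdot\,Q)\|\le\|g\psi\|+5\delta$. Lemma 4.1 with $\lambda=0$ then yields

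$$\|1_Bg\psi\|\le e^{-3}\big(\|g\psi\|+5\delta\big)+2\mathcal E_i(\psi)^{1/2}.$$

The set $\{b\le-8\delta\}$ is treated with $Q=R_{il}$. Add the two bounds and use $2e^{-3}<1/10$. ∎

We can now prove the main inequality. The idea is that a loop of four column moves has net displacement of order $T$, yet it changes $f/T$ by about $\partial_{ij}f$. A density that is nearly in equilibrium along every column move must change by the factor $e^{-\partial_{ij}f}$ under this small displacement. Conservation of mass allows this only if $\partial_{ij}f$ is small.

**Proposition 4.3.** *If $L=1$ and $\|\psi\|=1$, then*

$$\int r^2\psi^2\le Cn\sum_{i=1}^p\big(T+\mathcal E_i(\psi)\big).$$

*Proof.* Lemma 4.2 with $g=b=\partial_{il}f$ gives

$$\|b\psi\|\le8\delta+\tfrac1{10}\|b\psi\|+\tfrac12\delta+4\mathcal E_i(\psi)^{1/2}.$$

Hence

$$\|(\partial_{il}f)\psi\|\le10\delta+5\mathcal E_i(\psi)^{1/2}.\tag{4.1}$$

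Now fix $i<j\le p$ and $l=p+1$, and put

$$\omega:=\partial_{ij}f,\qquad Q:=K_{ij},\qquad\eta:=\delta+\mathcal E_i(\psi)^{1/2}+\mathcal E_j(\psi)^{1/2}.$$

We claim that

$$\|\omega\psi\|\le C\eta.\tag{4.2}$$

Let $\beta:=\max\{|\partial_{il}f|,|\partial_{jl}f|\}$ and $\chi:=\min\{1,\max\{0,9-\beta/\delta\}\}$. The cutoff $\chi$ is $(3/\delta)$-Lipschitz. It equals one where $\beta\le8\delta$ and vanishes outside $B:=\{\beta\le9\delta\}$. Put $M:=\|\chi\omega\psi\|$. Applying Lemma 4.2 to both columns with $g=\omega$ gives $\|\omega\psi\|\le M+\frac15\|\omega\psi\|+4\eta$. Thus

$$\|\omega\psi\|\le\tfrac54M+5\eta.\tag{4.3}$$

If $Y\in B$, then $\beta\le C\delta$ at every point of the four-step path from $Y$ to $YQ$. By (2.3), each step changes $f$ by at most $CT$. Lemma 4.1 therefore gives $\|1_B(U_Q\psi-\psi)\|\le C\eta$. By (2.4), $|\theta_Q-\omega/2|\le C\delta$, and we know that $|\omega|\le2$. It follows that

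$$\psi(YQ)=e^{-\omega(Y)/2}\psi(Y)+\xi(Y),\qquad\|1_B\xi\|\le C\eta.\tag{4.4}$$

With $g:=\chi^2\omega$, invariance of the Haar measure gives

$$\int g(Y)\big(\psi(Y)^2-\psi(YQ)^2\big)=\int\big(g(Y)-g(YQ^{-1})\big)\psi(Y)^2.\tag{4.5}$$

Since $\|Q-I\|_{\rm F}\le C\delta^2$, we have $|g(Y)-g(YQ^{-1})|\le C\delta|\omega(Y)|+C\delta^2$. By (4.3), the right-hand side of (4.5) is at most $C\eta(M+\eta)$. By (4.4), the left-hand side equals

$$\int\chi^2\omega(1-e^{-\omega})\psi^2-2\int\chi^2\omega e^{-\omega/2}\psi\xi-\int\chi^2\omega\xi^2.$$

Because $\omega(1-e^{-\omega})\ge\frac25\omega^2$ for $|\omega|\le2$, this is at least $\frac25M^2-CM\eta-C\eta^2$. Hence $M^2\le C\eta(M+\eta)$, so $M\le C\eta$. Now (4.3) proves (4.2).

Finally, square (4.1) and (4.2) and insert them into (2.1). ∎

### 4.2. First-order convergence

Define

$$\Delta:=\int f-f_{\min},\qquad H_k:=\int u_k\log u_k\ge0,\qquad d_k:=F_{T_k}(u_k)-F_{T_k}(u_{k+1})\ge0.$$

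**Lemma 4.4.** *Algorithm 1 satisfies*

$$\sum_{k\ge0}\big[d_k+(T_k-T_{k+1})H_{k+1}\big]\le\Delta.\tag{4.6}$$

*With $\mathcal E_i$ formed at temperature $T_k$, it also satisfies*

$$\mathcal E_i(\sqrt{u_{k+1}})\le24p\,d_k/T_k.\tag{4.7}$$

*Proof.* The $k$th term in (4.6) is $F_{T_k}(u_k)-F_{T_{k+1}}(u_{k+1})$. The sum telescopes, $H_0=0$, and every free energy is at least $f_{\min}$.

Let $\psi^i$ be the square root of the density of $W^i$ in sweep $k$. The seminorm property gives

$$\mathcal E_i(\psi^p)^{1/2}\le\mathcal E_i(\psi^i)^{1/2}+2\sum_{j>i}\|\psi^j-\psi^{j-1}\|.$$

There are at most $p$ terms on the right. The Cauchy–Schwarz inequality and the sum of (2.6) over the sweep give (4.7). ∎

**Theorem 4.5.** *There is an absolute constant $C\ge1$ such that Algorithm 1 satisfies, for all $N\ge1$,*

$$\sum_{k<N}T_k\,\mathbb E\,r(X^{k+1})^2\le CnpL\Big(pL\Delta+\sum_{k<N}T_k^2\Big).\tag{4.8}$$

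*In particular, the following statements hold.*

(i) *If $T_k\to0$ and $\sum_kT_k=\infty$, then $\{X^k\}$ almost surely has a stationary accumulation point.*

(ii) *Let $0<\epsilon\le L$, $T_k\equiv\epsilon^2/(2CnpL)$, and $N\ge4C^2n^2p^3L^3\Delta\,\epsilon^{-4}$. A point $X$ chosen uniformly from $X^1,\dots,X^N$ satisfies $\mathbb E\,r(X)^2\le\epsilon^2$.*

*Proof.* For $L=1$, Proposition 4.3 and (4.7) give

$$\mathbb E\,r(X^{k+1})^2\le Cnp\,(T_k+p\,d_k/T_k).\tag{4.9}$$

Multiply by $T_k$, sum, and use (4.6). Rescaling gives (4.8) for general $L$.

In case (i), $\sum_{k<N}T_k^2=o(\sum_{k<N}T_k)$, so $\liminf_k\mathbb E\,r(X^k)^2=0$. By Fatou's lemma, $\liminf_kr(X^k)=0$ almost surely, and $\mathcal S$ is compact. Statement (ii) follows by substitution. ∎

### 4.3. Second-order convergence

Chaining about $1/\delta$ loops produces a rotation by an angle of order $\delta$. This is large enough to detect negative curvature.

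**Lemma 4.6.** *Let $T_m\to0$ and $\|\psi_m\|=1$. Suppose that $\mathcal E_i(\psi_m)=o(T_m)$ for every $i$, where $\mathcal E_i$ is formed at temperature $T_m$. Then every weak limit point of the measures $\psi_m^2\nu$ is concentrated on second-order stationary points.*

*Proof.* Pass to a subsequence along which the lifted measures converge to a measure $\mu$ on $O(n)$, and drop the index $m$. Proposition 4.3 gives $\int r^2\psi^2\le C\delta^2$. Hence $r=0$ $\mu$-almost everywhere. Moreover, for every $\varrho>0$, the complement of $B:=\{r\le\varrho\delta\}$ has mass at most $C/\varrho^2$ under $\psi^2$.

Fix $\Xi=\sum N_{ij}E_{ij}$ with integer coefficients, and put

$$Q:=\prod_{i\le p<l}R_{il}^{N_{il}}\prod_{i<j\le p}K_{ij}^{N_{ij}\lfloor1/\delta\rfloor}.$$

Below, the $O$-terms may depend on $\Xi$ and $\varrho$. By (2.2), $Q=\exp(\Xi_\delta)$ for a skew-symmetric matrix $\Xi_\delta=\delta\Xi+O(\delta^2)$. Taylor expansion along $t\mapsto Y\exp(t\Xi_\delta)$ gives, uniformly in $Y$,

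$$\theta_Q+\theta_{Q^{-1}}=\tfrac12q_\Xi+o(1).\tag{4.10}$$

Both $Q$ and $Q^{-1}$ are products of $O(1/\delta)$ column moves, and all partial products are $I+O(\delta)$. Along these paths, $f$ changes by $O(\delta r(Y)+\delta^2)$, which is $O(T)$ on $B$. Lemma 4.1 gives

$$\|1_B(U_{Q^{\pm1}}\psi-\psi)\|=O(1/\delta)\cdot o(\delta)=o(1).$$

The functions $\theta_{Q^{\pm1}}$ are bounded on $B$, and $\|\psi(\cdot\,Q^{\pm1})\|=1$. Therefore

$$\int_Be^{-2\theta_{Q^{\pm1}}}\psi^2\le1+o(1).$$

The Cauchy–Schwarz inequality and (4.10) yield $\int_Be^{-q_\Xi/2}\psi^2\le1+o(1)$. Since $q_\Xi$ is bounded and continuous, letting $m\to\infty$ and then $\varrho\to\infty$ gives

$$\int e^{-q_\Xi/2}\,d\mu\le1.$$

Replace $\Xi$ by $N\Xi$ and let $N\to\infty$. This shows that $q_\Xi\ge0$ $\mu$-almost everywhere. There are countably many integer matrices $\Xi$, and their multiples are dense in $\mathrm{span}\{E_{ij}\}$. The claim follows. ∎

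The next lemma shows that, after a time of moderate entropy, the function value is unlikely ever to rise much.

**Lemma 4.7.** *Let $T_k=T_0(k+1)^{-a}$ with $a>0$. Suppose that $T_kH_k\to0$ along an infinite set $\mathcal K$ of indices. Then $\sup_{j\ge k}f(X^j)-f(X^k)\to0$ in probability along $\mathcal K$.*

*Proof.* Fix $\zeta>0$. Since $\int u_k\max\{\log u_k,0\}\le H_k+1$, Markov's inequality gives

$$\mathbb P\big(u_k(X^k)>e^{\zeta/T_k}\big)\le T_k(H_k+1)/\zeta\to0\quad\text{along }\mathcal K.\tag{4.11}$$

Fix a level $\ell$ and an index $k$. For $j\ge k$, define

$$\ell_k:=\ell+\zeta+2T_k\log(k+1),\qquad\ell_{j+1}:=\ell_j+2T_{j+1}\log\frac{j+2}{j+1}.$$

If $k$ is large, then $\ell_j\le\ell+2\zeta$ for all $j\ge k$.

Keep only the trajectories with $f(X^k)\le\ell$ and $u_k(X^k)\le e^{\zeta/T_k}$. After each sweep $j\ge k$, discard those with $f(X^{j+1})>\ell_j$. Let $v_j$ be the subprobability density of $X^j$ on the trajectories that remain. We claim that

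$$v_j\le(j+1)^{-2}e^{(\ell_j-f)/T_j}.\tag{4.12}$$

For $j=k$, this follows from the choice of $\ell_k$. The right-hand side is invariant under sweep $j$, so it also bounds the density after that sweep. On the set $\{f\le\ell_j\}$, it is at most

$$(j+1)^{-2}e^{(\ell_j-f)/T_{j+1}}=(j+2)^{-2}e^{(\ell_{j+1}-f)/T_{j+1}}.$$

This proves (4.12) by induction.

On the set $\{f>\ell_j\}$, the right-hand side of (4.12) is at most $(j+1)^{-2}$. The total discarded mass is therefore at most $1/k$. Apply this to the finitely many levels $\ell\in\zeta\mathbb Z$ needed to cover the range of $f$. Together with (4.11), we obtain

$$\mathbb P\Big(\sup_{j\ge k}f(X^j)>f(X^k)+3\zeta\Big)\to0\quad\text{along }\mathcal K.\qquad∎$$

**Theorem 4.8.** *Run Algorithm 1 with $T_k=T_0(k+1)^{-a}$, where $0<a\le1$. Almost surely there is a stationary accumulation point $X^\infty$ with*

$$f(X^\infty)=\limsup_{k\to\infty}f(X^k).$$

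*If $a\le1/2$, this point can be chosen second-order stationary, and the following statements hold almost surely.*

(i) *If every second-order stationary point is a global minimizer, then $f(X^k)\to f_{\min}$.*

(ii) *If all stationary points are nondegenerate and rule M is used, then $X^k$ converges to a local minimizer.*

*Proof.* We have $T_k-T_{k+1}\ge aT_k/(k+2)$. Hence (4.6) gives

$$\sum_k\frac{(k+2)d_k+aT_kH_{k+1}}{k+2}<\infty.$$

Along some subsequence, therefore, $(k+2)d_k\to0$ and $T_kH_{k+1}\to0$.

Along this subsequence, $d_k/T_k\to0$, so (4.9) gives $r(X^{k+1})\to0$ in probability. If $a\le1/2$, then also $d_k/T_k^2\to0$. In that case, (4.7) and Lemma 4.6 show that the distance from $X^{k+1}$ to the set of second-order stationary points tends to zero in probability. Since $T_{k+1}H_{k+1}\to0$, Lemma 4.7 applies to the indices $k+1$.

Pass to a further subsequence along which these limits hold almost surely. Any accumulation point of it can serve as $X^\infty$. Statement (i) is immediate.

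In case (ii), $X^\infty$ is a strict local minimizer. For small $\varrho>0$, the minimum of $f$ on the shell $\varrho\le\|X-X^\infty\|_{\rm F}\le2\varrho$ exceeds $f(X^\infty)=\limsup_kf(X^k)$. The iterates therefore eventually avoid this shell. Rule M gives $\|X^{k+1}-X^k\|_{\rm F}\le\sqrt{pT_k}\to0$, so they eventually cannot jump across it. As $X^\infty$ is an accumulation point, they eventually stay within distance $\varrho$ of it. ∎

## 5. Summable errors are not enough

In this section, matrix norms without a subscript are Frobenius norms, and we add one assumption.

**Assumption 5.1.** Problem (1.1) has a unique global minimizer $X^*$, and $X^*$ is nondegenerate.

This holds for Example 1.1 and for the $3\times2$ problem in [6, section 5.5].

### 5.1. A general obstruction

Consider any adapted random sequence $\{X^k\}\subset\mathcal S$. Write $\mathbb E_k$ for the expectation given the past up to time $k$, and put

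$$D^k:=X^{k+1}-X^k,\qquad m_k:=\|D^k\|\big(\|D^k\|+\|c(X^k)\|\big).$$

We impose two conditions. The first says that a step does not rotate the columns among themselves to first order:

$$\|X^{k\top}D^k\|\le\|D^k\|^2.\tag{5.1}$$

The second is sufficient reduction with deterministic errors $\varepsilon_k\ge0$. For some $\kappa>0$ and some neighborhood $\mathcal U$ of $X^*$,

$$\mathbb E_k\big[f(X^k)-f(X^{k+1})\big]\ge\kappa\,\mathbb E_km_k-\varepsilon_k\quad\text{whenever }X^k\in\mathcal U.\tag{5.2}$$

Every column sweep satisfies (5.1). Indeed, the new column $i$ is orthogonal to the old columns $j>i$. Hence $A=X^{k\top}D^k$ is upper triangular, and

$$\|A\|\le\|A+A^\top\|=\|D^{k\top}D^k\|\le\|D^k\|^2.$$

The gradient reflection step of [6] also satisfies (5.1), because there $A$ is symmetric.

Under the hypotheses of [6], CBCD and gradient reflection both reduce $f$ by at least a constant multiple of $\|D^k\|^2+\|c(X^k)\|^2$; see [6, (3.10) and Lemmas 3.1, 3.2, 3.8]. Without correction, both therefore satisfy (5.2) with $\varepsilon_k=0$.

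**Lemma 5.2.** *Near $X^*$, the substationary points form a manifold of dimension $p(p-1)/2$, on which $X^*$ is the only stationary point. There are $\gamma,C_1>0$ and a $C^1$ map $\pi$ from a neighborhood of $X^*$ to this manifold, fixing its points, such that*

$$f(X)-f(\pi(X))\ge\gamma\|X-\pi(X)\|^2.\tag{5.3}$$

*If $X$ and $X+D$ lie in this neighborhood and $\|X^\top D\|\le\|D\|^2$, then*

$$\|\pi(X+D)-\pi(X)\|\le C_1\|D\|\big(\|D\|+\|c(X)\|\big).\tag{5.4}$$

*Proof.* For $V,X\in\mathcal S$ near $X^*$, define

$$\Psi(V,X):=\big(X_\perp^{*\top}c(V),\ V^\top X-X^\top V\big).$$

The first component vanishes exactly when $c(V)=0$, and the second is skew-symmetric. The target space thus has the dimension of $\mathcal S$.

Suppose that a tangent vector $Z$ lies in the kernel of the $V$-derivative at $(X^*,X^*)$. The second component gives $X^{*\top}Z=0$. The first then gives

$$\big\langle Z,\nabla^2f(X^*)[Z]-ZX^{*\top}\nabla f(X^*)\big\rangle=0.$$

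The left-hand side is the Riemannian Hessian form, so $Z=0$. The derivative is therefore invertible. This gives the manifold and its dimension. A nondegenerate stationary point is isolated among stationary points.

The implicit function theorem gives a $C^1$ map $\pi$ with $\Psi(\pi(X),X)=0$ and

$$\|V-\pi(X)\|\le C\|\Psi(V,X)\|\tag{5.5}$$

for $V,X$ near $X^*$. Taking $V=X$ yields $\|X-\pi(X)\|\le C\|c(X)\|$, so $\pi$ fixes the substationary points.

Now let $V=\pi(X)$. Then $\Psi(V,X+D)=(0,V^\top D-D^\top V)$, and

$$\|V^\top D\|\le\|X^\top D\|+\|V-X\|\,\|D\|.$$

Applying (5.5) at $X+D$ proves (5.4).

Finally, put $Z=X-V$ and $\Lambda=V^\top\nabla f(V)$, so that $\nabla f(V)=V\Lambda$. Since $V^\top Z$ is symmetric, feasibility gives $V^\top Z=-\frac12Z^\top Z$. Hence

$$f(X)-f(V)=\tfrac12\big\langle Z,\nabla^2f(V)[Z]-Z\Lambda\big\rangle+o(\|Z\|^2).$$

At $V=X^*$, this form is positive definite on the null space of $Z\mapsto V^\top Z$. Since $V^\top Z=O(\|Z\|^2)$, continuity gives (5.3). ∎

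**Theorem 5.3.** *Let Assumption 5.1 hold, and fix $\kappa$ and $\mathcal U$. There is a neighborhood $\mathcal U_0$ of $X^*$ with the following property. For every substationary $X^\circ\in\mathcal U_0$ and every $\epsilon>0$, there is $\epsilon'>0$ such that any sequence satisfying (5.1), (5.2), $\|X^0-X^\circ\|\le\epsilon'$, and $\sum_k\varepsilon_k\le\epsilon'$ obeys*

$$\mathbb P\big(\|X^k-X^\circ\|\le\epsilon\ \text{ for all }k\big)\ge1-\epsilon.$$

*Proof.* Let $\mathcal B_\varrho$ be the open ball of radius $\varrho$ about $X^*$ in $\mathcal S$. Choose $\varrho$ so that $\mathcal B_{2\varrho}$ lies in $\mathcal U$ and in the neighborhood of Lemma 5.2. Since $X^*$ is stationary, we may also require that $f$ be $\kappa/(2C_1)$-Lipschitz on $\pi(\mathcal B_{2\varrho})$. Choose an open neighborhood $\mathcal U_0\subset\mathcal B_\varrho$ of $X^*$ on which $f\circ\pi\le f_{\min}+\kappa\varrho^2/2$.

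Define $\bar f:=f\circ\pi$ on $\mathcal B_{2\varrho}$ and $\bar f:=f_{\min}$ elsewhere. By (5.3), $\Phi:=f-\bar f\ge0$ on $\mathcal S$. If $X^k\in\mathcal U_0$, then

$$\bar f(X^k)-\bar f(X^{k+1})\le\tfrac\kappa2m_k.$$

For $X^{k+1}\in\mathcal B_{2\varrho}$, this follows from (5.4). Otherwise, it follows from $m_k\ge\varrho^2$.

Let $\tau$ be the first time at which $X^k\notin\mathcal U_0$. The last inequality and (5.2) show that

$$M_k:=\Phi(X^{k\wedge\tau})+\frac\kappa2\sum_{j<k\wedge\tau}m_j+\sum_{j\ge k\wedge\tau}\varepsilon_j$$

is a nonnegative supermartingale. Hence $\mathbb P(\sup_kM_k\ge\beta)\le\mathbb EM_0/\beta$ for every $\beta>0$.

We may assume that the closed $\epsilon$-ball about $X^\circ$ lies in $\mathcal U_0$. Take $\beta<\kappa\varrho^2/2$ and suppose that $\sup_kM_k<\beta$. All steps before time $\tau$ are then shorter than $\varrho$, so $X^k\in\mathcal B_{2\varrho}$ for every finite $k\le\tau$. For these $k$, (5.3) and (5.4) give

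$$\|X^k-X^\circ\|\le\sqrt{\beta/\gamma}+2C_1\beta/\kappa+\|\pi(X^0)-X^\circ\|.$$

For small $\beta$ and $\epsilon'$, the right-hand side is at most $\epsilon$, which forces $\tau=\infty$. Since $\Phi(X^\circ)=0$, reducing $\epsilon'$ further ensures $\mathbb EM_0\le\epsilon\beta$. ∎

By Lemma 5.2, the point $X^\circ$ can be chosen nonstationary. Without correction, CBCD and gradient reflection therefore fail from a nonempty open set of starting points.

### 5.2. The threshold

It remains to show that the errors of our two rules are of order $T_k$.

**Lemma 5.4.** *Under Assumption 5.1, Algorithm 1 with rule G or rule M satisfies (5.2) with $\varepsilon_k=CT_k$. The quantities $\kappa$, $\mathcal U$, and $C$ do not depend on the schedule.*

*Proof.* Write $T=T_k$, and consider the step from $W=W^{i-1}$ to $W^+=W^i$. Below, $\kappa_1$ denotes a positive constant.

*Rule M.* By (2.3), the proposed change of $f$ is $z=\delta\,y^\top c_i(W)+O(T)$. Since $ze^{-z/T}\le T$ for $z\ge0$, the expected reduction is at least

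$$\tfrac12\mathbb E\max\{-z,0\}-\tfrac12T\ge\kappa_1\delta\|c_i(W)\|-CT.$$

The map $c$ is Lipschitz and $\|W-X^k\|\le\sqrt p\,\delta$. The expected reduction over the sweep is thus at least $\kappa_1\delta\|c(X^k)\|-CT$. On the other hand, $m_k\le\sqrt p\,\delta\|c(X^k)\|+pT$. This proves (5.2).

*Rule G.* At $W=X^*$, subproblem (1.2) has a unique, nondegenerate minimizer. Its feasible sphere depends smoothly on $W$. By compactness and the implicit function theorem, there is a neighborhood $\mathcal G$ of $X^*$ in which the minimizer $\hat x$ and the optimal value $\hat f$ of (1.2) satisfy

$$C^{-1}\|x-\hat x\|^2\le f_{i,W}(x)-\hat f\le C\|x-\hat x\|^2$$

for all feasible $x$. Comparison with Gaussian integrals in dimension $n-p$ gives

$$\mathbb E\big[f(W^+)-\hat f\mid W\big]\le CT\qquad(W\in\mathcal G).\tag{5.6}$$

Put $\Gamma=f(W)-\hat f$. For $W\in\mathcal G$, the expected reduction is at least $\Gamma-CT$, and

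$$\mathbb E\big[\|W^+-W\|^2\mid W\big]\le C(\Gamma+T),\qquad\|c_i(W)\|^2\le C\|W_i-\hat x\|^2\le C\Gamma.$$

All these quantities are bounded on $\mathcal S$. Hence, for every $W$,

$$\mathbb E\big[f(W)-f(W^+)\mid W\big]\ge\kappa_1\,\mathbb E\big[\|W^+-W\|^2+\|c_i(W)\|^2\mid W\big]-CT-C\,1_{\{W\notin\mathcal G\}}.\tag{5.7}$$

Choose $\beta>0$ with $\{f<f_{\min}+p\beta\}\subset\mathcal G$, and let $\mathcal U=\{f<f_{\min}+\beta\}$. By (5.6), a step from $\mathcal G$ raises $f$ by $\beta$ or more with probability at most $CT/\beta$. Thus, if $X^k\in\mathcal U$, then $W^0,\dots,W^{p-1}$ all lie in $\mathcal G$ except with probability $O(T)$.

Now sum (5.7) over the sweep and use

$$\sum_i\|W^i-W^{i-1}\|^2=\|D^k\|^2,\qquad\|c_i(X^k)\|\le\|c_i(W^{i-1})\|+C\|D^k\|.$$

This proves (5.2). ∎

**Corollary 5.5.** *Let Assumption 5.1 hold, and run Algorithm 1 with rule G or rule M and $T_k\downarrow0$. Then*

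$$\mathbb P\big(\{X^k\}\text{ has a stationary accumulation point}\big)=1\quad\Longleftrightarrow\quad\sum_kT_k=\infty.$$

*Proof.* Sufficiency is Theorem 4.5(i). Suppose that $\sum_kT_k<\infty$. By Lemma 5.2, there is a substationary, nonstationary point $X^\circ\in\mathcal U_0$. Choose $\epsilon<1$ such that $r$ is positive on the closed $\epsilon$-ball about $X^\circ$, and take $\epsilon'$ from Theorem 5.3.

By Lemma 5.4, there is $k_0$ with $\sum_{k\ge k_0}\varepsilon_k\le\epsilon'$. The density $u_{k_0}$ is bounded below, so $\|X^{k_0}-X^\circ\|\le\epsilon'$ with positive probability. Conditionally on this event, Theorem 5.3 keeps all later iterates in the $\epsilon$-ball with probability at least $1-\epsilon$. ∎

*Remark 5.6.* Theorem 5.3 also applies to the sequence frozen after $N$ sweeps. From a start near $X^\circ$, the iterates thus remain near $X^\circ$ with high probability until $\sum_{k<N}T_k$ exceeds a positive constant. At a constant temperature $T$, leaving takes $\Omega(1/T)$ sweeps.

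## 6. Conclusion

The correction step in CBCD can be replaced by Gibbs or Metropolis errors in the column subproblems, without any structural assumption on $f$. For objectives with a unique, nondegenerate global minimizer, this works exactly when the vanishing temperatures are not summable. With $T_k=T_0(k+1)^{-a}$, stationarity is reached for $0<a\le1$ and can fail for $a>1$. For $0<a\le1/2$, second-order stationarity is reached as well.

These results describe what column updates can achieve on their own. They do not give a faster solver: our $O(\epsilon^{-4})$ bound is weaker than the $O(\epsilon^{-2})$ bound with correction [19], and we report no numerical experiments. We have not shown that the exponent $4$, or the restriction $a\le1/2$ in the second-order statements, is optimal. The positive results also rely on invariance of the Gibbs measure and make no claim about other kinds of errors.
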